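\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Consistency versus Convexification: The Optimal Trade-off between Formulation Size and Rounds of Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistency versus Convexification}
\institute{}
\maketitle

\begin{abstract}
Cutting planes can make a 0--1 model LP-consistent, and they can tighten it to the integer hull. We ask how many rounds of cuts each task requires when the model may first be reformulated with arbitrary integer and continuous variables. If coefficients are unrestricted, one round and a linear number of variables and constraints always suffice for LP-consistency. For the integer hull we determine the trade-off up to a constant factor. The best formulation of size $s$ for quadratic 0--1 optimization in $n$ variables, or for maximum cut, needs $\Theta(n/\log s)$ rounds of split cuts, and no compact 0--1 model in $n$ variables needs more. The lower bound is unconditional. It extends to multi-row cuts and to branching, and a nearly optimal version holds for semidefinite formulations. It also shows that the one-round result on LP-consistency fails for general integer variables.
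\end{abstract}

\section{Introduction}

A cutting plane can serve two purposes. It can move the linear programming (LP) relaxation toward the integer hull, and it can exclude partial assignments that have no feasible completion. Davarnia and Hooker \cite{DH} isolated the second purpose in the concept of {\em LP-consistency}, which is developed further in \cite{DRH}. They showed that a description of the integer hull is LP-consistent, but not conversely. They also proposed to study how well traditional cutting planes achieve consistency, and to extend the concept beyond 0--1 variables.

Any such study must allow for reformulation, because cuts generated in a space of auxiliary variables can be much stronger than cuts generated in the original space \cite{BDG}. We therefore ask how many rounds of cuts are needed for the {\em best} formulation of a given size. The formulation is chosen before the objective function, while the cuts and branching decisions may depend on the objective.

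Published lower bounds fix one of the two resources. For particular formulations, many rounds of Chv\'atal-Gomory (C-G) or split cuts are known to be necessary \cite{CCH,CL,RS}, but this says nothing about other formulations. When no cuts are allowed, every formulation of the cut polytope has exponential size \cite{FMPTW}, but this says nothing about even one round. Indeed, the matching polytope needs exponential size without cuts \cite{Rot}, and yet one round of C-G cuts obtains it from the textbook model \cite{Chv}. The bounds of \cite{CWZ} do apply to all mixed-integer formulations, but they concern the number of integer variables and do not restrict formulations that have many of them.

Our main contribution is to determine the trade-off between the two resources. Every formulation of size $s$ for quadratic 0--1 optimization in $n$ variables needs $\Omega(n/\log s)$ rounds of split cuts to reach the integer hull, where the LP relaxation itself counts as a round. Conversely, $O(n/\log s)$ rounds of lift-and-project cuts suffice for a suitable reformulation of any compact 0--1 model. Thus polynomial-size reformulation improves on the $n$ rounds of sequential convexification \cite{Bal} by a logarithmic factor, and in general by no more. The exponential bound of \cite{FMPTW} is the case of no cuts.

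The proof rests on a set of feasible points that is thin in one sense and spread out in another. The points nearly satisfy a valid inequality with equality, but no polynomial of moderate degree in the formulation's variables separates them from a certain distant feasible point. We show that the relaxation then protrudes beyond the inequality, and that a round of cuts shrinks the protrusion by a factor of only $O(s)$. A matrix rank argument finds such points in every formulation.

We first define formulations and cuts, and give the upper bounds for LP-consistency and for the integer hull. The next two sections develop the geometric and algebraic halves of the lower bound. We then combine them in a theorem that also bounds the size of branching trees. The last sections apply the method to LP-consistency for general integer variables and to semidefinite formulations.

\section{Formulations and Cutting Planes}

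The main symbols are collected in Table~\ref{ta:symbols}. Logarithms have base 2.

\begin{table}[t]
\centering
\caption{Principal notation.}\label{ta:symbols}
\begin{tabular}{l@{\hspace{3ex}}l}
\hline
$P,\ \pi,\ s$ & LP relaxation, projection map, and size of a formulation\\
$b_j(w)\geq 0$ & $j$th inequality of $P$\\
$P^{(k)}$ & relaxation after $k$ rounds of cuts\\
$P_\nu$ & face of $P$ at leaf $\nu$ of a branching tree\\
$X_n$ & feasible set of linearized quadratic 0--1 optimization\\
$S_g$ & points of $S$ at which the polynomial $g$ is nonzero\\
\hline
\end{tabular}
\end{table}

\begin{definition}
A {\em formulation} of a finite set $X\subseteq\Z^m$ consists of a polyhedron $P$, a set of variables that are declared integer, and an affine map $\pi$ that takes the mixed-integer points of $P$ onto $X$. It has {\em size} $s$ if it has at most $s$ variables and at most $s$ inequalities.
\end{definition}
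Equations are not counted, and coefficients may be arbitrary real numbers. We write the inequalities as $b_j(w)\geq 0$ for $j=1,\ldots,s$, adding trivial ones if necessary.

\begin{example}\label{ex:quad}
Let $X_n=\{(y_iy_j)_{i\leq j}\mid y\in\{0,1\}^n\}$. Quadratic functions of $y$ are affine functions on $X_n$. The usual linearization of the products is a bounded formulation of size $O(n^2)$ whose only integer variables are $y_1,\ldots,y_n$. The convex hull of $X_n$ is linearly isomorphic to the cut polytope on $n+1$ nodes \cite{DeS}, so that our results for $X_n$ apply to maximum cut.
\end{example}

We prove lower bounds for a large class of cuts, the lattice cuts of \cite{DGM}. Fix $t\geq1$, and let $\Pi$ range over integer matrices with $t$ rows whose nonzero columns belong to integer variables. For a closed convex set $Q$, let $Q^\Pi$ be the closed convex hull of $\{w\in Q\mid \Pi w\in\Z^t\}$.

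\begin{definition}
The relaxation after $k$ {\em rounds of $t$-dimensional cuts} is given by $P^{(0)}=P$ and $P^{(k)}=\bigcap_\Pi\,(P^{(k-1)})^\Pi$.
\end{definition}
This set contains every mixed-integer point of $P$, and it is monotone in $P$. Already for $t=1$, a round generates all split cuts, which include the C-G, Gomory mixed-integer and lift-and-project cuts. Larger $t$ gives multi-row cuts.

\begin{definition}
A relaxation $Q\subseteq P$ that contains the mixed-integer points is {\em LP-consistent} if every integer partial assignment $x_J=\alpha$ that extends to a point of $\pi(Q)$ also extends to a point of $X$.
\end{definition}
For a 0--1 model without auxiliary variables, this is the definition in \cite{DH}.

A {\em branching tree} splits each internal node by setting a binary variable to 0 or 1. Here a binary variable is any integer variable, original or auxiliary, that lies in $[0,1]$ on $P$. The equations on the path to a leaf $\nu$ define a face $P_\nu$ of $P$. By monotonicity, all cuts of rank at most $k$ derived from the constraints along that path are valid for $P_\nu^{(k)}$.

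\section{Achieving LP-Consistency}

If only variables and constraints are counted, LP-consistency is inexpensive for every 0--1 set. The construction assigns a prime to each inconsistent partial assignment, in the spirit of modular secret sharing \cite{AB}.

\begin{proposition}\label{prop:one}
Every nonempty $X\subseteq\{0,1\}^n$ has a formulation of size $4n$ that is LP-consistent after one round of C-G cuts.
\end{proposition}

\begin{proof}
Choose a distinct prime $p_\alpha$ for each 0--1 partial assignment $\alpha$ that has no extension in $X$. For $e\in\{0,1\}$, let $c_{je}$ be the product of the $p_\alpha$ for which $\alpha$ does not set $x_j=1-e$. Write $x_j^1=x_j$ and $x_j^0=1-x_j$. With all variables integer, impose
\[
\sum_{j,e}c_{je}w_{je}=1,\qquad -Ux_j^e\leq w_{je}\leq Ux_j^e\quad\mbox{for all }j,e,
\]
where $U$ is a large positive integer. The inequalities force $x\in[0,1]^n$. A 0--1 point $x$ extends to a solution exactly when the numbers $c_{1x_1},\ldots,c_{nx_n}$ have no common prime factor. Since $p_\alpha$ divides all of them exactly when $x$ extends $\alpha$, this is a formulation of $X$.

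Now take an inconsistent assignment $x_J=\alpha$, and let $\delta=\sum_{j\in J}x_j^{1-\alpha_j}$. Let $K$ be the sum of the terms $(c_{je}/p_\alpha)w_{je}$ in which $p_\alpha$ divides $c_{je}$. Each remaining $w_{je}$ satisfies $|w_{je}|\leq U\delta$. Hence $|K-1/p_\alpha|\leq\Lambda\delta$ on $P$ for some integer $\Lambda$, and $K+\Lambda\delta\geq1$ is a C-G cut. Every point of $P$ with $x_J=\alpha$ has $\delta=0$ and $K=1/p_\alpha$, and so violates the cut. \qed
\end{proof}

\begin{example}
For $X=\{(0,0),(1,1)\}$, the equation is $2w_{10}+3w_{11}+3w_{20}+2w_{21}=1$. The assignment $x=(0,1)$ reduces it to $2w_{10}+2w_{21}=1$, which the LP relaxation accepts but one rounding step rejects.
\end{example}

The coefficients can have exponentially many digits, so the construction is not a practical one. Its interest is that the same freedom will prove useless for reaching the integer hull.

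\section{Achieving the Integer Hull}

Sequential convexification \cite{Bal} disposes of one binary variable per round. If we first add the disjunctive formulation of each block of $r$ variables, it disposes of an entire block.

\begin{proposition}\label{prop:upper}
Suppose $X\neq\emptyset$ has a bounded formulation of size $s_0$ whose integer variables are $n$ binary variables. For $1\leq r\leq n$, it has a formulation of size $O(n2^rs_0)$ that projects onto $\conv X$ after $\lceil n/r\rceil$ rounds of lift-and-project cuts.
\end{proposition}

\begin{proof}
Let $P$ be the given relaxation and $H$ its mixed-integer hull. Partition the binary variables into $\kappa=\lceil n/r\rceil$ blocks of at most $r$ variables. For each block $i$ and each 0--1 assignment $\alpha$ to it, introduce an integer variable $u_{i\alpha}\geq0$ and a continuous copy $w^{i\alpha}$ of $w$. Require $w^{i\alpha}$ to satisfy the constraints of $P$ and the assignment $\alpha$, with all constant terms multiplied by $u_{i\alpha}$. Also require
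\[
\sum_\alpha u_{i\alpha}=1,\qquad \sum_\alpha w^{i\alpha}=w\qquad\mbox{for each }i.
\]
Since $P$ is bounded, $u_{i\alpha}=0$ forces $w^{i\alpha}=0$, and so $u_{i\alpha}=1$ forces $w^{i\alpha}=w$. We therefore have a formulation of $X$ of the stated size.

Let $Q_j$ be its relaxation after $j$ rounds. We claim that $w\in H$ at every point of $Q_j$ at which each block $i>j$ has some $u_{i\alpha}=1$. The case $j=\kappa$ is the proposition. For $j=0$, the point $w$ is itself mixed-integer.

For $j\geq1$, take such a point and any $\alpha$ with $u_{j\alpha}>0$. The point is a convex combination of points of $Q_{j-1}$ on the faces $u_{j\alpha}=1$ and $u_{j\alpha}=0$, with weights $u_{j\alpha}$ and $1-u_{j\alpha}$. The first of these retains every $u$-variable that equals 1, and so its $w$-component $\hat w$ lies in $H$ by induction. The copy $w^{j\alpha}$ equals $\hat w$ at the first point and 0 at the second. Thus $w^{j\alpha}=u_{j\alpha}\hat w$, and summing over $\alpha$ gives $w\in H$. \qed
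\end{proof}

The rest of the paper shows that this simple construction cannot be improved in general, even with general integer variables and all split cuts.

\section{Cutting Planes and Polynomials}

We first identify a configuration of feasible points near which cuts make slow progress.

\begin{definition}
Let $o$ be a mixed-integer point of $P$, and $S$ a finite set of such points. We say that $S$ {\em $D$-covers} $o$ if, for every $j$ and every polynomial $f$ of degree at most $D$ with $f(o)\neq0$, some $w\in S$ satisfies $f(w)\neq0$ and $b_j(w)\geq b_j(o)$.
\end{definition}
A covering set is nonempty. Moreover, if $g$ has degree at most $e\leq D$ and $g(o)\neq0$, then $S_g=\{w\in S\mid g(w)\neq0\}$ $(D-e)$-covers $o$, as one sees by applying the definition to $fg$.

We need two classical facts. The first is the flatness theorem \cite{KL}. There is an integer $\phi(t)=O(t^2)$ such that a compact convex set in dimension at most $t$ contains an integer point whenever every nonzero integer linear function varies by at least $\phi(t)$ on it. We can take $\phi(1)=1$.

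The second is that every compact convex set $H\subseteq\R^s$ has a {\em center} $\bar q\in H$, meaning that
\begin{equation}\label{eq:center}
\bar q\in\eta q+(1-\eta)H\quad\mbox{for all }q\in H,\qquad\mbox{where }\eta=1/(s+1).
\end{equation}
This follows from Helly's theorem, because any $s+1$ of the sets in (\ref{eq:center}) contain the average of the corresponding points $q$.

The next proof follows a point that retreats geometrically from round to round, as in \cite{CCH,RS}. It slices along thin lattice directions, as in \cite{CWZ}. The covering property is what keeps the slices nonempty.

\begin{proposition}\label{prop:survive}
Let $\Delta=2t\phi(t)$ and $\lambda_k=(2s+2)^{-(k+1)}$. If $S$ $k\Delta$-covers $o$, there are points $q\in\conv S$ and $p\in P^{(k)}$ such that
\[
q=\lambda_k\,o+(1-\lambda_k)\,p.
\]
\end{proposition}

\begin{proof}
We use induction on $k$. For $k=0$, choose $w^j\in S$ with $b_j(w^j)\geq b_j(o)$ for each $j$, and let $q$ be their average. Then $b_j(q)\geq b_j(o)/s\geq\lambda_0b_j(o)$. So $p=(q-\lambda_0o)/(1-\lambda_0)$ satisfies the inequalities of $P$. It satisfies the equations because it is an affine combination of points of $P$.

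For $k\geq1$, let $Q=P^{(k-1)}$ and let $\bar q$ be a center of $\conv S$. It suffices to show that, for every $\Pi$,
\begin{equation}\label{eq:goal}
(\bar q-\lambda_ko)/(1-\lambda_k)\in Q^\Pi .
\end{equation}
Fix $\Pi$, and note that $\conv S\subseteq Q^\Pi$.

We first remove thin directions. We maintain a set $S'\subseteq S$ and a rational subspace $F\subseteq\R^t$ with $\Pi(S'-o)\subseteq F$, starting from $S$ and $\R^t$. Suppose some $u\in\Z^t$ is not orthogonal to $F$, and $u\Pi w$ varies by less than $2\phi(t)$ on $S'$. Then it takes at most $2\phi(t)$ values there. Let $g(w)$ be the product of the factors $u\Pi w-\gamma$ over those values $\gamma$ that differ from $u\Pi o$. We have $g(o)\neq0$, and $u\Pi(w-o)=0$ on $S'_g$. Replace $S'$ by $S'_g$ and $F$ by $F\cap u^\perp$. The process stops after at most $t$ steps, and so the final $S'$ still $(k-1)\Delta$-covers $o$.

By induction, $q=\lambda o+(1-\lambda)p$ for some $q\in\conv S'$ and $p\in Q$, where $\lambda=\lambda_{k-1}$. In particular, $\Pi(p-o)\in F$. The convex set
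\[
\bigl\{\Pi\bigl(\tfrac12(p+q')-o\bigr)\;\big|\;q'\in\conv S'\bigr\}
\]
therefore lies in $F$. Every $u\in\Z^t$ that is not orthogonal to $F$ varies by at least $\phi(t)$ on it. Since every integer linear function on the lattice $F\cap\Z^t$ extends to $\Z^t$, the flatness theorem provides an integer point in the set. (This is trivial if $F=\{0\}$.) Hence $p'=\frac12(p+q')\in Q^\Pi$ for some $q'\in\conv S'$. We now have
\[
\frac{q+(1-\lambda)q'}{2-\lambda}=\mu o+(1-\mu)p',\qquad\mbox{where }\mu=\frac{\lambda}{2-\lambda}\geq\frac\lambda2 .
\]
The left side lies in $\conv S$. Substituting it in (\ref{eq:center}) gives $\bar q=\eta\mu\,o+(1-\eta\mu)p''$ for some $p''\in Q^\Pi$. Because $\eta\mu\geq\lambda_k$, the point in (\ref{eq:goal}) lies on the segment from $\bar q$ to $p''$, and so belongs to $Q^\Pi$. \qed
\end{proof}

Thus an affine function that is nonnegative on $P^{(k)}$ can be at most $1/\lambda_k$ times larger at $o$ than its maximum on $S$. We next construct valid inequalities that exceed this ratio.

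\section{Thin Slabs and Matrix Rank}\label{sec:slabs}

Integer points can lie in a very thin slab without lying in a hyperplane.

\begin{example}
The function $x_1-Mx_2$ takes only the values 0 and 1 at the points $(0,0)$, $(1,0)$ and $(M,1)$, and it takes the value $M$ at $(M,0)$. Yet an affine function that vanishes at the first three points must vanish at the fourth.
\end{example}

We need this effect for 0--1 points, with both the degree and $\log M$ allowed to grow linearly in the number of variables. Let $d\geq1$ and $M$ be integers with $d<M\leq4^d$, and put $N=16d$. For $x=(z,u)\in\{0,1\}^N\times\{0,1\}^{4N}$, consider
\[
\ell(x)=c_0+\sum_{i=1}^Nc_iz_i-M|u|,
\]
where $c_0,\ldots,c_N\in\{0,\ldots,M-1\}$ and $|u|$ is the number of ones in $u$. Call $x$ {\em near} if $0\leq\ell(x)\leq d$, and {\em far} if $|u|\geq N+2$. A far point has $|\ell(x)|\geq M$. By Hoeffding's inequality, the fraction of points that are not far is at most $\exp(-(N-1)^2/(2N))\leq2^{-d}$.

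\begin{proposition}\label{prop:slab}
The coefficients $c_i$ can be chosen so that the following holds. For every far point $x^*$, there is a polynomial $\psi$ of degree less than $5N-d$ that is nonzero at $x^*$ and vanishes at every other 0--1 point that is not near.
\end{proposition}

\begin{proof}
Choose the $c_i$ uniformly and independently. The residues of $c_0+cz$ modulo $M$ are then uniform and pairwise independent as $z$ varies. For $\tau=0,\ldots,d$, let $Z_\tau$ be the set of $z$ with residue $\tau$. Write $\chi_J(z)=(-1)^{\sum_{i\in J}z_i}$, and for $|J|,|J'|\leq d$ put
\[
G_\tau(J,J')=M2^{-N}\sum_{z\in Z_\tau}\chi_J(z)\chi_{J'}(z).
\]
The matrix $G_\tau$ has order at most $(16e)^d$. Its mean is the identity $I$, and each entry has variance at most $M2^{-N}$. Since $(16e)^2<2^{11}$, the expected value of $\sum_\tau\|G_\tau-I\|_F^2$ is at most $(d+1)2^{11d}4^d2^{-16d}<1$. We can therefore fix the $c_i$ so that every $G_\tau$ is nonsingular. Then a polynomial in $z$ of degree at most $d$ that vanishes on some $Z_\tau$ vanishes on all of $\{0,1\}^N$.

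We next show that a multilinear polynomial $f$ of degree at most $d$ that vanishes at the near points also vanishes at $x^*=(z^*,u^*)$. We symmetrize as in \cite{MP}. Let $\bar f(z,\gamma)$ be the average of $f(z,u)$ over all $u\leq u^*$ with $|u|=\gamma$. A product of $i$ distinct $u$-variables averages to 0 or to $\binom{\gamma}{i}/\binom{|u^*|}{i}$. So $\bar f$ is a polynomial in $(z,\gamma)$ of total degree at most $d$.

For $z\in Z_\tau$, the number $\gamma_\tau(z)=(c_0+cz-\tau)/M$ is an integer between 0 and $N$, and every $(z,u)$ with $|u|=\gamma_\tau(z)$ is near. Hence $\bar f(z,\gamma_\tau(z))$ vanishes on $Z_\tau$. It has degree at most $d$ in $z$, and so it vanishes at $z^*$. The univariate polynomial $\bar f(z^*,\cdot)$ thus has the $d+1$ distinct roots $\gamma_\tau(z^*)$ and is identically zero. In particular, $f(x^*)=\bar f(z^*,|u^*|)=0$.

It follows that, on polynomials of degree at most $d$, evaluation at $x^*$ is a linear combination of evaluations at near points. Equivalently, some function $\theta$ with $\theta(x^*)=1$ is supported on $x^*$ and the near points, and is orthogonal to all characters of degree at most $d$. Multiplying by $(-1)^{|x|}$ replaces each character by its complement, and so $\psi(x)=(-1)^{|x|}\theta(x)$ has degree less than $5N-d$. \qed
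\end{proof}

This controls polynomials in the original variables, but the auxiliary variables of a formulation can be arbitrary functions of them. We therefore use many copies of the slab, and show that a small space of functions cannot be adapted to most of them.

Let $n=40000d$, and arrange the bits of $y\in\{0,1\}^n$ in $5N$ rows of 500. A {\em selector} $\sigma$ picks a position $a_i$ in each row $i$ and specifies whether the bit in that position is to be complemented. The result is a point $\sigma(y)\in\{0,1\}^{5N}$, and $\ell(\sigma(y))$ is an affine function of $y$. We call the pair $(\sigma,y)$ near or far if $\sigma(y)$ is.

\begin{definition}
Let $V$ be a vector space of real functions on $\{0,1\}^n$, let $Y\subseteq\{0,1\}^n$, and let $\beta:Y\to\R$. A far pair $(\sigma,y)$ with $y\in Y$ is {\em exposed} if some $f\in V$ is nonzero at $y$ but vanishes at every $y'\in Y$ for which $(\sigma,y')$ is near and $\beta(y')\geq\beta(y)$.
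\end{definition}

The following proof bounds the rank of an entrywise product, as in \cite{Hae,Raz}. The use of a dual polynomial composed with a selector comes from \cite{She,PR}.

\begin{proposition}\label{prop:rank}
The fraction of all pairs $(\sigma,y)$ that are exposed is at most $2^{-d}\dim V$.
\end{proposition}

\begin{proof}
Fix $y^0\in\{0,1\}^n$ and $x^*\in\{0,1\}^{5N}$. For $a\in\{1,\ldots,500\}^{5N}$, obtain $y_a$ from $y^0$ by flipping bit $a_i$ in each row $i$. Let $\sigma_a$ be the selector with positions $a$ for which $\sigma_a(y_a)=x^*$. The map $(y^0,x^*,a)\mapsto(\sigma_a,y_a)$ is a bijection onto the set of pairs. It therefore suffices to bound the fraction of $a$ for which $(\sigma_a,y_a)$ is exposed. Let $E$ be the set of such $a$. We may assume that $x^*$ is far, since otherwise $E$ is empty.

The point $\sigma_a(y_{a'})$ differs from $x^*$ exactly in the coordinates where $a_i\neq a'_i$. Take $\psi$ from Proposition~\ref{prop:slab} and define $A(a,a')=\psi(\sigma_a(y_{a'}))$. Every row of $A$ is a sum of functions of $a'$, each of which ignores at least $d$ coordinates. Hence
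\[
\rank A\leq\binom{80d}{d}500^{5N-d}\leq\Bigl(\frac{80e}{500}\Bigr)^d500^{5N}\leq2^{-d}\,500^{5N}.
\]
For $a\in E$, let $f_a\in V$ witness that the pair is exposed, and put $K(a,a')=f_a(y_{a'})$. Then $\rank K\leq\dim V$.

Consider the entrywise product of $A$ and $K$ on $E\times E$. Its diagonal entries are nonzero. Suppose $a'\neq a$ and $\beta(y_{a'})\geq\beta(y_a)$. If $(\sigma_a,y_{a'})$ is near then $K(a,a')=0$, and otherwise $A(a,a')=0$. So the product is triangular when $E$ is sorted by $\beta(y_a)$, and it has rank $|E|$. The rank of an entrywise product is at most the product of the ranks, which gives $|E|\leq2^{-d}\,500^{5N}\dim V$. \qed
\end{proof}

\section{Reformulation and Backtracking}

We can now prove the main result. It states that a small formulation, a few rounds of cuts and a small branching tree cannot together prove that the square of a certain affine function is nonnegative. This remains so if the solver rounds its bound up to an integer.

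\begin{theorem}\label{th:main}
Consider any formulation of $X_n$ of size $s$, and integers $k\geq0$ and $t,T\geq1$ such that
\begin{equation}\label{eq:budget}
\bigl(2t\phi(t)\,k+\log T+1\bigr)\log(2s+2)\leq\tfrac12\lfloor n/40000\rfloor .
\end{equation}
There is an affine function $L$, nonnegative on $X_n$ and with integer coefficients of $O((k+1)\log s)$ bits, that has the following property. Every branching tree with at most $T$ leaves has a leaf $\nu$ at which, after $k$ rounds of $t$-dimensional cuts, some $p\in P_\nu^{(k)}$ satisfies $L(\pi(p))\leq-1$.
\end{theorem}

\begin{proof}
Let $d=\lfloor n/40000\rfloor$. By setting surplus bits to zero, we may assume $n=40000d$. For each $y\in\{0,1\}^n$, fix a mixed-integer point $v(y)\in P$ that projects to $(y_iy_j)_{i\leq j}$. Put
\[
h=\lfloor\log T\rfloor,\qquad D=k\Delta+h,\qquad R=(s+1)^D,\qquad M=d\,(2s+2)^{k+1}.
\]
By (\ref{eq:budget}) we have $(2s+2)^{2D+2}\leq2^d$. Hence $d<M\leq4^d$, so that Section~\ref{sec:slabs} applies, and
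\begin{equation}\label{eq:few}
(sR+1)2^{-d}<1/(2R).
\end{equation}
Let $V$ consist of the functions $f(v(y))$, where $f$ is a polynomial of degree at most $D$. Then $\dim V\leq R$.

We first discard small supports. Start with $Y=\{0,1\}^n$. As long as some function in $V$ has a nonempty support in $Y$ with fewer than $2^n/(2R)$ points, delete that support from $Y$. Each deletion lowers the dimension of the restriction of $V$ to $Y$, so there are at most $R$ deletions. The final $Y$ is nonempty, and every nonempty support in it has at least $2^n/(2R)$ points.

We next choose the objective. Call a pair {\em bad} if it is not far, or if it is exposed for $V$, $Y$ and one of the $s$ functions $\beta(y)=b_j(v(y))$. By Proposition~\ref{prop:rank} and (\ref{eq:few}), the fraction of bad pairs is less than $1/(2R)$. Fix a selector $\sigma$ that belongs to fewer than $2^n/(2R)$ bad pairs. Let $L$ be the affine function on $X_n$ that equals $\ell(\sigma(y))^2$. Its coefficients are integers of magnitude $O(n^2M^2)$. Since $s\geq\dim X_n\geq n$, they have the stated length.

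Given a tree, we descend from the root by the halving rule of \cite{EH}. We maintain a polynomial $g$, initially 1, such that $Y_g=\{y\in Y\mid g(v(y))\neq0\}$ is nonempty and $v(y)$ reaches the current node for all $y\in Y_g$. If the branching variable $w_i$ is constant on $v(Y_g)$, we follow its value. Otherwise we move to a child that has at most half of the remaining leaves, and multiply $g$ by $w_i$ or $1-w_i$ accordingly. The second case occurs at most $h$ times, and so we reach a leaf $\nu$ with $\deg g\leq h$.

Because $Y_g$ is a nonempty support, it contains a point $y$ for which $(\sigma,y)$ is not bad. Let
\[
o=v(y),\qquad S=\{v(y')\mid y'\in Y,\ (\sigma,y')\mbox{ is near}\}.
\]
The pair $(\sigma,y)$ is far and is not exposed for any $j$, which says precisely that $S$ $D$-covers $o$. Therefore $S_g$ $k\Delta$-covers $o$. Both $o$ and $S_g$ lie in $P_\nu$, which differs from $P$ only by equations. Proposition~\ref{prop:survive} now gives $q\in\conv S_g$ and $p\in P_\nu^{(k)}$ with
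\[
(1-\lambda_k)L(\pi(p))=L(\pi(q))-\lambda_kL(\pi(o))\leq d^2-\lambda_kM^2\leq-3d^2.
\]
It follows that $L(\pi(p))\leq-1$. \qed
\end{proof}

The proof uses only the fact that each point of $X_n$ is the image of a mixed-integer point of $P$. It does not matter whether there are other images.

\begin{corollary}\label{cor:tight}
Let $\rho(n,s)$ be the least number of rounds of split cuts after which some formulation of $X_n$ of size $s$ projects onto $\conv X_n$. For large $n$, and uniformly for $n^4\leq s\leq2^n$,
\[
1+\rho(n,s)=\Theta\Bigl(\frac{n}{\log s}\Bigr).
\]
\end{corollary}

\begin{proof}
For the lower bound, note that (\ref{eq:budget}) must fail for $k=\rho(n,s)$ and $t=T=1$. For the upper bound, apply Proposition~\ref{prop:upper} to Example~\ref{ex:quad} with $r=\lfloor\frac15\log s\rfloor$. \qed
\end{proof}

For a polynomial-size formulation and split cuts of rank $o(n/\log n)$, the theorem also gives an objective that requires $2^{\Omega(n/\log n)}$ leaves. LP-consistency offers no protection against this. A model can be searched for feasible solutions without backtracking and still be hard to optimize in every reformulation.

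\begin{corollary}\label{cor:packing}
There are a stable set model and a knapsack model in $2n^2$ binary variables, both LP-consistent as written, such that Theorem~\ref{th:main} holds with either feasible set in place of $X_n$, apart from the bound on the coefficients of $L$.
\end{corollary}

\begin{proof}
We use a face embedding of the kind in \cite{FMPTW}. Take binary variables $e_i^a$ and $e_{ij}^{ab}$ for $i<j$ and $a,b\in\{0,1\}$, with the equations
\[
e_i^0+e_i^1=1,\qquad e_i^{1-a}+e_{ij}^{a0}+e_{ij}^{a1}=1,\qquad e_j^{1-b}+e_{ij}^{0b}+e_{ij}^{1b}=1.
\]
Their 0--1 solutions satisfy $e_{ij}^{ab}=e_i^ae_j^b$ and project onto $X_n$. For the stable set model, make the variables of each equation a clique, and let $\delta$ be the total slack of these clique inequalities. For the knapsack model, add the equations with weights $1,4,16,\ldots$, replace $=$ by $\leq$, and let $\delta$ be the slack. In both cases $\delta\geq0$ on the feasible set, with equality exactly at the solutions of the equations. For the knapsack, this is the uniqueness of base 4 expansions.

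Both models are LP-consistent, because a partial assignment accepted by the LP relaxation can be completed with zeros. Adding the equation $\delta=0$ to any formulation of either model gives a formulation of $X_n$ of the same size. Let $L$ be the function that the theorem provides for it. Then $L+\Lambda\delta$ is nonnegative on the feasible set for a large integer $\Lambda$, and it agrees with $L$ at the point $p$. By monotonicity, $p$ survives in the original formulation as well. \qed
\end{proof}

\section{LP-Consistency and General Integers}

The definition of LP-consistency carries over to general integer variables without change, but Proposition~\ref{prop:one} does not. As before, the cuts are generated before any variable is assigned.

\begin{proposition}\label{prop:general}
Let $m=n(n+1)/2$ and $X=\Z^m\cap2^n\conv X_n$. Then $X$ has a formulation of polynomial encoding length. However, if a formulation of $X$ of size $s$ is LP-consistent after $k$ rounds of split cuts, then $(k+1)\log s=\Omega(n)$.
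\end{proposition}

\begin{proof}
For the first claim, write $x/2^n$ as a convex combination of $m+1$ variable points of $X_n$, and linearize each product of a weight with a 0--1 coordinate.

For the second, suppose (\ref{eq:budget}) holds with $t=T=1$. Since $X$ contains $2^nX_n$, the proof of Theorem~\ref{th:main} applies to the map $2^{-n}\pi$. The convex set $Q=2^{-n}\pi(P^{(k)})$ therefore contains $X_n$ and a point $\bar p$ with $L(\bar p)\leq-1$. The maximum $\Lambda$ of $L$ on $X_n$ is at most $(81d\cdot4^d)^2$. With $\epsilon=1/(2\Lambda+2)$, we have $L\leq-\frac12$ on the subset
\[
Q'=(1-\epsilon)\bar p+\epsilon\conv X_n
\]
of $Q$. The points of $X_n$ that arise from vectors $y$ with one or two ones form a basis of $\Z^m$, and $0\in X_n$. So $m\conv X_n$ contains a fundamental cell of $\Z^m$. Since $d\leq n/40000$, we have $2^n\epsilon\geq m$, and thus $2^nQ'$ contains an integer point. This point is an assignment that the relaxation accepts, but it does not belong to $X$. \qed
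\end{proof}

\section{Semidefinite Formulations}

The objective in Theorem~\ref{th:main} is a square, and a semidefinite constraint would dispose of it. We now show that such constraints change little for objectives of degree five. A {\em semidefinite formulation} of size $s$ replaces the inequalities of $P$ by a constraint $B(w)\succeq0$, where $B(w)$ is a symmetric matrix of order at most $s$ that depends affinely on $w$.

We use the following case of a theorem of Kothari and Lin \cite[Theorem 2.1]{KoL}. For an instance of Max 3-XOR, let $J(z)$ be the fraction of constraints that $z\in\{0,1\}^n$ satisfies. There is a constant $\alpha>0$ such that the following holds for large $n$. Suppose the assignments $z$ are mapped into an affine section of the cone of positive semidefinite matrices of order less than $\exp(\alpha n/\log^2n)$, in such a way that each $J$ is given by a linear function of the matrix. Then for some instance with $\max_zJ(z)\leq0.6$, this linear function exceeds $0.9$ somewhere on the section.

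\begin{theorem}\label{th:sdp}
Let $X$ consist of the vectors of all multilinear monomials of degree at most five in $(y,z)\in\{0,1\}^n\times\{0,1\}^n$. If a semidefinite formulation of $X$ of size $s$ projects onto $\conv X$ after $k$ rounds of split cuts, then $(k+1)\log s=\Omega(n/\log^2n)$.
\end{theorem}

\begin{proof}
Take $t=1$, define $d$ and $M$ as in the proof of Theorem~\ref{th:main}, and set the surplus bits of $y$ to zero. Suppose that $(2s+2)^{k+2}$ is less than both $2^d$ and $\exp(\alpha n/\log^2n)$. We find a point of $P^{(k)}$ that projects outside $\conv X$.

Fix mixed-integer preimages $v(y,z)$. For a far pair $(\sigma,y)$, let
\[
O=\{v(y,z)\mid z\in\{0,1\}^n\},\quad S=\{v(y',z)\mid(\sigma,y')\mbox{ is near},\ z\in\{0,1\}^n\}.
\]
We claim that for some far pair, every polynomial of degree at most $k+1$ that vanishes on $S$ vanishes on $O$. Otherwise choose a counterexample $f$ for each far pair. Choose numbers $\gamma_z$ outside finitely many hyperplanes, so that $\sum_z\gamma_zf(v(y,z))\neq0$ for each pair and its counterexample. The functions $y\mapsto\sum_z\gamma_zf(v(y,z))$ with $\deg f\leq k+1$ form a space of dimension at most $(s+1)^{k+1}$. It exposes every far pair, with $Y$ the whole cube and $\beta=0$. This contradicts Proposition~\ref{prop:rank}. Fix a pair with the claimed property.

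Let $\zeta(w)$ be the vector of monomials of degree at most $k+1$, and put $W(w)=\zeta(w)\zeta(w)^{\top}\otimes\mathrm{diag}(1,B(w))$. This matrix has order at most $(s+1)^{k+2}$ and is positive semidefinite on $O$. Each $J(z)$ is a linear function of $W(v(y,z))$. Apply the Kothari--Lin theorem to the positive semidefinite matrices in the affine hull of $W(O)$. We obtain an instance with $J\leq0.6$, and a signed measure $\mathbb{E}$ on $O$ of total mass 1, such that $\mathbb{E}[W]\succeq0$ and $\mathbb{E}[J]>0.9$.

Call a polynomial $f$ of degree at most $k$ an {\em indicator} if it is 0--1 valued on $O\cup S$. Then $\mathbb{E}[f]=\mathbb{E}[f^2]\geq0$ and $\mathbb{E}[fB]=\mathbb{E}[f^2B]\succeq0$. If $\mathbb{E}[f]=0$, then $\mathbb{E}[fw]=0$ by the Cauchy--Schwarz inequality. If $\mathbb{E}[f]>0$, then $p_f=\mathbb{E}[fw]/\mathbb{E}[f]$ lies in $P$, and $S_f$ is nonempty by the choice of the pair.

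Let $\mu_i=(2s+2)^{-i}$. We show by induction on $i\leq k$ that, for every indicator $f$ with $\deg f\leq k-i$ and $\mathbb{E}[f]>0$,
\begin{equation}\label{eq:sdp}
\mu_ip_f+(1-\mu_i)q\in P^{(i)}\quad\mbox{for some }q\in\conv S_f .
\end{equation}
This is clear for $i=0$. For $i\geq1$, fix $\Pi$ and let $Q=P^{(i-1)}$. If $\Pi w$ varies by at least 2 on $S_f$, average the point given by (\ref{eq:sdp}) for $i-1$ with a point of $\conv S_f$ chosen to make $\Pi w$ an integer.

Otherwise $K=\Pi w-\gamma$ is 0--1 valued on $S_f$ for some integer $\gamma$. Then $fK(K-1)$ vanishes on $S$, and hence on $O$. So $f_0=f(1-K)$ and $f_1=fK$ are indicators. For each $e$ with $\mathbb{E}[f_e]>0$, the point given by (\ref{eq:sdp}) for $f_e$ and $i-1$ has $K=e$. Average these points with weights $\mathbb{E}[f_e]/\mathbb{E}[f]$.

In either case, $Q^\Pi$ contains a point $p'=\mu p_f+(1-\mu)q$ with $\mu\geq\mu_{i-1}/2$ and $q\in\conv S_f$. Let $\bar q$ be a center of $\conv S_f$. Then
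\[
\mu_ip_f+(1-\mu_i)\bar q=\frac{\mu_i}{\mu}\,p'+\Bigl((1-\mu_i)\bar q-\frac{\mu_i}{\mu}(1-\mu)q\Bigr).
\]
Since $\mu_i/\mu\leq\eta$ and $\mu\geq\mu_i$, the last term is a nonnegative multiple of a point of $\conv S_f$ by (\ref{eq:center}). The left side thus lies in $Q^\Pi$ for every $\Pi$, which proves (\ref{eq:sdp}).

Finally, $L=\ell(\sigma(y))^2(0.6-J(z))$ has degree at most five, and so defines a nonnegative affine function on $X$. It is at most $0.6d^2$ on $S$ and less than $-0.3M^2$ at $p_1$. Since $\mu_kM^2\geq16d^2$, it is negative at the point given by (\ref{eq:sdp}) for $f=1$ and $i=k$. \qed
\end{proof}

By Proposition~\ref{prop:upper}, this bound is optimal up to the factor $\log^2n$.

\section{Conclusion}

We compared the two purposes of cutting planes when the modeler is free to reformulate. For 0--1 sets, LP-consistency can always be achieved in one round with a linear number of variables and constraints. The integer hull requires $\Theta(n/\log s)$ rounds in the worst case for formulations of size $s$, whatever their coefficients. A formulation that lists the assignments to small blocks of variables attains this rate with lift-and-project cuts alone. For general integer variables, the same lower bound applies to LP-consistency itself.

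Three questions are not settled here. The first is whether explicit 0--1 sets need many rounds for LP-consistency when the encoding length of the formulation is counted. Proposition~\ref{prop:one} shows that any proof must use the size of the coefficients. The second is whether a constant integrality gap persists in every formulation, since the relative gap we obtain is only $s^{-O(k+1)}$. The third concerns branching. Our trees branch on binary variables, and our cuts do not use a bound on the objective. It would be useful to remove these restrictions, and to learn whether the number of leaves can be raised from $2^{\Omega(n/\log s)}$ to $2^{\Omega(n)}$.

\end{document}
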